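# Data Augmentation Can Learn What No Small Invariant Network Can Represent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry can be exploited by augmenting the data or by building it into the model. Existing lower bounds for the second approach concern particular designs, and leave open whether a better architecture could do whatever augmentation does. We show that for rotations this is impossible unless lattice problems are easy. We give an explicit classification task on third-order tensors whose distribution is exactly invariant under $SO(N)$. A constant-depth network trained by augmented SGD solves it from two labelled examples. In contrast, no family of rotation-invariant networks of polynomial size and depth $N^{c}$, built from arithmetic, exponential and ReLU gates, does better than guessing. Only the output has to be invariant: the hidden layers and the weights are arbitrary. The lower bound assumes the worst-case hardness of approximating shortest lattice vectors, and uses the generalized Riemann hypothesis to handle real weights. It also shows that polynomial invariants with small circuits and subexponential degree cannot separate all orbits.

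**Keywords:** Data Augmentation, Invariance, Equivariant Networks, Separating Invariants, Lattices

## 1. Introduction

In many learning problems the label does not change when the input is rotated, shifted or relabelled. There are two standard ways to use this. One can train an ordinary network on randomly transformed examples, or one can design a network whose output is invariant.

Chen, Dobriban and Lee (2020) showed that the first method averages the loss over group orbits, and so reduces variance. They set it beside two forms of the second method: fitting a model to invariant features, and constraining the parameters to an invariant submodel. The constrained estimator can be the more efficient one. They suggested that the advantage of augmentation is computational, because it never has to compute orbits or invariant features.

However, this advantage might only reflect the architectures invented so far. There are two obstacles to showing that it is permanent. First, a network can be invariant even though none of its layers is equivariant, as when a determinant is computed by elimination. Second, a learner needs only one useful invariant, and may choose it freely. It is therefore not enough to prove that a particular invariant, such as an exact orbit average, is hard to compute.

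In this paper, we overcome both obstacles for the usual action of the rotation group on tensors. Our main contributions are as follows:

1. We construct an explicit task whose two classes are single orbits (Section 3.3). One product unit classifies it, and augmented SGD learns it from one example per class (Section 4.1).

2. We show that *any* small invariant network that tells these classes apart yields small circuits for approximating the shortest vector of *every* lattice (Section 4.2). The approximation factor is polynomial at constant depth, and subexponential at depth $N^c$.

3. The main step is a lower bound for all rational invariants of subexponential degree that separate one fixed pair of orbits (Section 4.3).

4. We show unconditionally that exponential and ReLU gates do not help: a small invariant network that separates the classes yields a small rational invariant to which this lower bound applies (Section 4.4).

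Section 5 applies the results to familiar architectures, and Section 6 states their limits.

## 2. Some related work

**Statistical benefits of invariance.** Following Chen et al. (2020), the gain in sample complexity has been determined for kernel methods (Mei et al., 2021; Tahmasebi and Jegelka, 2023). We study the cost of computation.

**Exact and approximate invariance.** Tahmasebi and Weber (2026) and Tahmasebi et al. (2026) show that exact invariance by averaging can require the whole group, while approximate invariance requires few elements. Their lower bounds concern averaging schemes. On the positive side, Soleymani et al. (2026) enforce exact invariance in time polynomial in the dimension of a group-stable feature space. Bhattacharyya (2026) converts networks for symmetric functions on sets into symmetric architectures with small overhead. Our results rule out a comparable guarantee for rotations.

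**Lower bounds for equivariant layers.** When the group acts on the internal computation, strong lower bounds are known (Cai et al., 1992; Anderson and Dawar, 2017; Maron et al., 2019; Dawar and Wilsenach, 2020). Dym et al. (2024) give topological obstructions to continuous canonicalization. Our task is a circle-valued analogue of the twist of Cai et al., but we assume nothing about the internal computation.

**Computational invariant theory.** Mulmuley (2017) conjectured that invariant rings have generators encoded by small circuits. Garg et al. (2020) refuted this under standard assumptions, in part by reading solutions of hard problems from torus-invariant monomials. This is the closest precedent for our reduction. Hardness of generators still allows cheap *separating* invariants, and for tori these always exist (Bürgisser et al., 2021). Bürgisser et al. (2024) relate distances between torus orbits to lattice problems. For graph invariants of fixed degree, Curticapean et al. (2017) show that a linear combination is as hard as its hardest term. Our degrees may be far larger than the input dimension.

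**Tools.** We adapt the coefficient-guessing trick of Goldreich et al. (1999), and remove real constants by the method of Koiran (1996) and Bürgisser (2000). The passage from exponential to rational invariants uses a theorem of Ax (1971), in the spirit of Prelle and Singer (1983).

## 3. Models and task

### 3.1 Augmentation and invariant models

Let a compact group $G$ act on a real vector space $V$, and suppose that $(gX,Y)=_d(X,Y)$ for all $g\in G$. *Augmented SGD* draws a training example at each step, applies a fresh Haar-random $g$, and takes a gradient step. A function $F$ is *invariant* if $F(gx)=F(x)$ for all $g\in G$ and $x\in V$.

### 3.2 Networks

A *network* is a directed acyclic graph whose inputs are the real coordinates of $x$. Each other node computes one of the following:

- an affine combination of any number of nodes, with arbitrary complex coefficients;
- a product of any number of nodes;
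- the reciprocal of a node that never vanishes;
- the exponential of a node;
- $\max(0,\cdot)$ of a real-valued node.

The *size* $S\ge2$ is the number of wires, and the *depth* $\Delta$ is the length of the longest path. This class contains ReLU, ELU, sigmoid, tanh, SiLU and sine activations, max pooling, softmax attention and tensor products. A network is invariant if its output is. An *arithmetic circuit* uses only complex constants and binary sums and products.

### 3.3 The task

Fix $n\ge2$, and let $N=50n^3$ and $G=SO(N)$. Split $\mathbb R^N$ into $N/2$ coordinate planes. With $\epsilon_1,\dots,\epsilon_N$ the standard basis, associate to plane $p$ the vector
$$u_p=\epsilon_{2p-1}+\mathrm i\,\epsilon_{2p}\in\mathbb C^N .$$

We use the honeycomb graph on a torus. For each $(i,j)\in\mathbb Z_n^2$ it has

- a black vertex, incident to the edges $(i,j,1),\ (i,j,2),\ (i,j,3)$;
- a white vertex, incident to the edges $(i+1,j,1),\ (i,j+1,2),\ (i,j,3)$.

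Each of the $3n^2$ edges has one black and one white endpoint.

An input $x$ has one *channel* $x^v\in(\mathbb C^N)^{\otimes3}$, that is, a pair of real tensors, for each vertex $v$. The input space $V$ has real dimension $d=4n^2N^3$. A rotation $g$ acts on every channel by $g\otimes g\otimes g$.

Assign a distinct plane to each edge $e$, and write $u_e$ for its vector. If $v$ has edges $e_1,e_2,e_3$, put
$$x_0^v=\begin{cases}u_{e_1}\otimes u_{e_2}\otimes u_{e_3},&v\text{ black},\\ \bar u_{e_1}\otimes\bar u_{e_2}\otimes\bar u_{e_3},&v\text{ white}.\end{cases}$$
Let $v_*$ be the black vertex $(0,0)$. Obtain $x_\theta$ from $x_0$ by multiplying channel $v_*$ by $e^{\mathrm i\theta}$.

The label $Y$ is a uniform sign. With $g$ Haar-random, we set $X=gx_0$ if $Y=1$, and $X=gx_\pi$ if $Y=-1$. This distribution is exactly invariant.

Contracting all channels along the edges of the graph gives an invariant polynomial, whose value at $x_\theta$ is $2^{3n^2}e^{\mathrm i\theta}$. So the classes are distinct orbits, and a perfect invariant classifier exists.

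## 4. Theoretical results under exact invariance

### 4.1 Augmented SGD

Consider the feature
$$\psi(x)=\tanh\Big(\operatorname{Re}\prod_v N^5x^v_{111}\Big).$$
It reads one entry per channel, and is a network of size $O(n^2)$ and constant depth.

**Theorem 1 (Augmentation solves the task).** *Almost surely, $\operatorname{sign}\psi(X)=Y$. Moreover, let $\Phi$ be any real feature map that has $\psi$ as a coordinate and satisfies $\|\Phi(X)\|_2\le R$. Train $\langle w,\Phi(x)\rangle$ with the hinge loss on one example from each class, using $T$ steps of augmented SGD from $w=0$ with step size $2/(R\sqrt T)$. The averaged iterate has expected test error at most*
$$\frac{2R}{\sqrt T}+\frac1N .$$

*Proof.* See Appendix A.1. ∎

### 4.2 Invariant networks

An input of $\mathrm{GapSVP}_\gamma$ is a nonsingular integer matrix $H$ and a positive integer $r$, of total length $L$ bits. Let $\lambda_1$ be the least Euclidean norm of $Hc$ over nonzero integer vectors $c$. The problem is to distinguish $\lambda_1\le r$ from $\lambda_1>\gamma r$.

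**Theorem 2 (Invariant networks solve lattice problems).** *Assume the generalized Riemann hypothesis (GRH). There is an absolute integer constant $C$ with the following property. Suppose that an invariant network $F$ of size $S$ and depth $\Delta$ satisfies $F(x_0)\ne F(x_\pi)$, and put $D=S^{\Delta+1}$. Then, whenever $\log_2D\le L\le n^{1/C}$, the problem $\mathrm{GapSVP}_{8LD}$ on inputs of length $L$ has Boolean circuits of size $(Sn)^C$.*

*Proof.* Combine Theorem 4 and Lemma 5 below. ∎

We apply this under either of two assumptions.

**Assumption A (Polynomial factors).** For every constant $k$, $\mathrm{GapSVP}_{L^k}$ has no polynomial-size Boolean circuits.

**Assumption B (Subexponential factors).** For some $\kappa\in(0,1)$, the same holds with factor $2^{L^\kappa}$.

These are the worst-case assumptions underlying lattice cryptography (Regev, 2009). Lattice reduction in polynomial time reaches only factors nearly exponential in the dimension (Schnorr, 1987).

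**Corollary 3 (No invariant network matches augmentation).** *Assume GRH. Consider families of invariant networks, indexed by $n$, of polynomial size.*

1. *Under Assumption A, no such family of constant depth separates the two classes for all large $n$.*
2. *Under Assumption B, there is $c>0$ such that no such family of depth at most $N^c$ does so.*

*Proof.* Given $L$, take $n=L^C$ in Theorem 2. In part 1, $8LD$ is polynomial in $L$. In part 2, choose $c=\kappa/(6C)$. Then $\log_2(8LD)=O(L^{\kappa/2}\log L)\le L^\kappa$ for large $L$. ∎

**Interpretation.** An invariant network that does not separate the classes is constant on the data, so its error is exactly $1/2$. This applies to each coordinate of an invariant feature map, so further processing cannot help. It also applies to the invariant submodel of any network in our class. Thus both the invariant and the constrained ERM of Chen et al. (2020) fail, with any amount of data and training time, while augmented ERM succeeds.

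### 4.3 Rational invariants

Call a pair of complex-valued polynomials $(P,Q)$ on $V$ *informative* if
$$P(x)Q(gx)=P(gx)Q(x)\qquad\text{for all }x\in V,\ g\in G,\tag{1}$$
and $P(x_\theta)/Q(x_\theta)$ is defined and nonconstant on some interval of $\theta$.

**Theorem 4 (Informative rational invariants are hard).** *Assume GRH. There is an absolute constant $C$ with the following property. Suppose that an informative pair has degree at most $D$ and an arithmetic circuit of size $S$. Then, whenever $\log_2D\le L\le n^{1/C}$, the problem $\mathrm{GapSVP}_{8LD}$ on inputs of length $L$ has Boolean circuits of size $(Sn)^C$.*

*Proof.* See Appendix A.2. ∎

**Understanding the reduction.** We encode a lattice in a few linear subspaces $W\subset V$. If the lattice has a short vector, one of these contains a rotated copy of the curve $x_\theta$. We do not know where the copy is, but an invariant must respond to it, so $P/Q$ is sensitive on $W$ to a phase shift in channel $v_*$. Conversely, if $P/Q$ is sensitive to a suitable phase shift on $W$, the exponents of its monomials form a fairly short lattice vector. Evaluating at random points of $W$ distinguishes the two cases.

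The feature $\psi$ escapes this argument because it only has to work for *most* rotations.

**Separating invariants.** Take $Q=1$. Under Assumption B and GRH, there is $c>0$ such that invariant polynomials of polynomial circuit size and degree at most $2^{N^c}$ do not separate the orbits of $V$. Here there is no restriction on depth.

### 4.4 From networks to rational invariants

**Lemma 5 (Removing exponentials and ReLUs).** *Let $F$ be an invariant network of size $S$ and depth $\Delta$ for which $\theta\mapsto F(x_\theta)$ is not constant. Then there is an informative pair of degree at most $S^{\Delta+1}$ with an arithmetic circuit of size $O(S)$.*

*Proof.* See Appendix A.3. ∎

The proof uses the fact that $G$ is connected. A small rotation turns a non-invariant preactivation into a new function, whose exponential is algebraically independent of the original ones. Such exponentials must therefore cancel from the output.

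## 5. Examples

### 5.1 Other nonlinearities

Rotation-invariant architectures often apply square roots or other special functions to norms and inner products. Examples are norm nonlinearities, normalization layers and Gram–Schmidt frames. Their invariance does not depend on which function is applied, and this is enough for our results.

**Corollary 6 (Arbitrary gates on invariant scalars).** *Allow a network to contain extra gates that compute arbitrary functions. Suppose that whenever the outputs of the extra gates are replaced by constants, their inputs and the final output become invariant networks. Then Theorem 2 and Corollary 3 still hold.*

*Proof.* List the extra gates in topological order, followed by the final output. Consider the first item with an input that differs between $x_0$ and $x_\pi$. All earlier extra gates have equal outputs at these two points. Replacing them by those values gives an invariant network that separates the classes. ∎

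### 5.2 Matrices

Order three is the first order at which the separation occurs. Two tuples of real matrices in different $O(N)$-orbits are separated by the trace of a product of at most $N^2$ of the matrices and their transposes (Procesi, 1976; Razmyslov, 1974). This is an invariant network of polynomial size and logarithmic depth. Our two classes also lie in different $O(N)$-orbits, because the full contraction is $O(N)$-invariant, and the lower bound applies to that group as well.

## 6. Approximate invariance and other limits

**Approximate invariance is cheap.** Let $f$ be the trained model of Theorem 1, with continuous features. Put $f_k(x)=k^{-1}\sum_{i=1}^kf(g_ix)$ for independent Haar rotations $g_i$. At every input $x$,
$$\mathbb E_{g_1,\dots,g_k}\operatorname{Var}_gf_k(gx)=\frac1k\operatorname{Var}_gf(gx).$$
By convexity, the hinge risk of $f_k$ is at most that of $f$. So exactness is essential to the lower bound.

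**Some assumption is needed.** The full contraction belongs to Valiant's class VNP. If VP equalled VNP, it would have circuits of polynomial size and polylogarithmic depth (Valiant et al., 1983). An unconditional proof of part 2 of Corollary 3 would therefore separate these classes.

**What is not covered.** The lower bound does not cover exact eigendecompositions, or special functions outside Section 3.2 and Corollary 6. The data are noiseless and have large stabilizers, and we make no claim for noisy versions. Theorem 1 trains only the last layer. The analogous question for permutations of the vertices of a graph remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Every edge contributes its vector once at its black endpoint, and once conjugated at its white endpoint. Since $g$ is real,
$$\prod_vX^v_{111}=Y\prod_e\beta_e,\qquad\beta_e=|(gu_e)_1|^2 .$$
Each $\beta_e$ is the sum of two squared coordinates of a uniform unit vector. It therefore has the $\mathrm{Beta}(1,N/2-1)$ law, and $\mathbb P(\beta_e\le t)\le Nt/2$. In particular, $Y\psi(X)>0$ almost surely.

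With probability at least $1-3n^2/(2N^2)\ge1-1/N$, all $\beta_e$ exceed $N^{-3}$. On this event $N^{10n^2}\prod_e\beta_e\ge1$, so $Y\psi(X)\ge\tanh1>1/2$. Hence the vector $w_*$ with weight $2$ on $\psi$ and $0$ elsewhere has hinge risk at most $1/N$.

Each class is one orbit, so the augmented examples are i.i.d. draws from the test distribution. The hinge loss is convex in $w$, with subgradients of norm at most $R$. The standard SGD bound (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8) shows that the expected hinge risk of the averaged iterate exceeds that of $w_*$ by at most $\|w_*\|R/\sqrt T$. The hinge loss dominates the classification error. ∎

### A.2 Proof of Theorem 4

We may assume $L\ge2$. We first turn a lattice into linear systems with small coefficients, and then turn each system into a subspace of $V$.

**Lemma 7 (From lattices to linear systems).** *There is an absolute constant $C_0$ with the following property. Given an input $(H,r)$ of length $L$, a prime $q\le(L+2)^2$ and $n\ge L^{C_0}$, one can compute in time polynomial in $n$ at most $Lq$ systems $A\xi=b$, with $A\in\{-2,\dots,2\}^{n\times n}$ and $b\in\{-1,0,1\}^n$, such that:*

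1. *If $\lambda_1\le r$, one of the systems has a solution in $\{0,1\}^n$.*
2. *If $\lambda_1>8LDr$, then for each system, any integer solution $(\xi,M)$ of $A\xi=Mb$ with $\|\xi\|_\infty\le2D$ has $q\mid M$.*

*Proof.* Let $H$ be $m\times m$, where $m\le L$. For $j\le m$ and $a\in\{1,\dots,q-1\}$, consider the equations
$$w=Hc,\qquad c_j-qc'=a\tag{2}$$
in $w,c\in\mathbb Z^m$ and $c'\in\mathbb Z$. If $Hc$ is a shortest vector, some $c_j$ is not divisible by $q$. So when $\lambda_1\le r$, one of these systems has a solution with $\|w\|_\infty\le r$. By Cramer's rule, its entries have $\mathrm{poly}(L)$ bits.

Write each unknown as $\sum_l2^l(\xi_l-\xi_l')$ with new binary variables. Use $0\le l\le\log_2r$ for the entries of $w$, and polynomially many digits for the others. Let $K$ be the number of binary variables.

Each equation now reads $\sum_k\alpha_k\xi_k=\beta$, with coefficients of absolute value below $2^J$ for some $J=\mathrm{poly}(L)$. Expand them in signed binary digits $\alpha_{kl},\beta_l\in\{-1,0,1\}$, and replace the equation by
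$$\sum_k\alpha_{kl}\xi_k+\eta_l-2\eta_{l+1}=\beta_l\quad(0\le l<J),\qquad\eta_0=\eta_J=0.\tag{3}$$
A binary solution of the original equation extends to (3) with integer carries $|\eta_l|\le K+1$. Write each intermediate carry as a sum of $K+1$ binary variables minus a sum of $K+1$ others. Padding with zero rows and columns gives $A$ and $b$, and proves part 1.

For part 2, let $A\xi=Mb$ with $\|\xi\|_\infty\le2D$. Multiply the $l$-th equation in (3) by $2^l$ and sum, so that the carries cancel. The integers represented by $\xi$ then satisfy
$$w=Hc,\qquad c_j-qc'=Ma,\qquad\|w\|_\infty\le8Dr.$$
If $q\nmid M$, then $c_j\neq0$, and $w$ is a nonzero lattice vector of norm at most $8LDr$. This is a contradiction. ∎

The vectors $u_p,\bar u_p$ form a basis of $\mathbb C^N$. Their triple products, placed in single channels, form a complex basis of $V$. We call its elements *basis tensors*, and write $z_t$ for the coordinate along the basis tensor $t$. Polynomials on $V$ are polynomials in the independent variables $z_t,\bar z_t$.

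We need two subgroups of $G$. The first consists of permutations of the coordinate planes, which have determinant one. The second is the torus $\mathbb T$ that rotates each plane separately. An element of $\mathbb T$ multiplies $u_p$ by a phase and $\bar u_p$ by the inverse phase. It therefore multiplies each $z_t$ by a character $\chi_t$. Call an integer vector $\nu$ *balanced* if $\prod_t\chi_t^{\nu_t}=1$.

**Lemma 8 (From linear systems to subspaces).** *Given $A,b$ as in Lemma 7, one can compute in polynomial time a set $\mathcal B$ of basis tensors, with complex span $W$, such that:*

1. *If $A\xi=b$ has a solution in $\{0,1\}^n$, some plane permutation $g$ satisfies $gx_\theta\in W$ for all $\theta$.*
2. *Let $\nu\in\mathbb Z^{\mathcal B}$ be balanced, and let $M$ be the sum of its entries in channel $v_*$. Then $A\xi=Mb$ for some integer vector with $\|\xi\|_\infty\le\|\nu\|_1$.*

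*Proof.* Index rows and columns by $\mathbb Z_n$. We let edges take values. An edge $(i,j,1)$ takes a bit $a$, an edge $(i,j,2)$ takes an integer $s\in[-3n,3n]$, and an edge $(i,j,3)$ takes a pair $(a,s)$. Assign a distinct plane to each combination of an edge and a value, and write $u[e;\text{value}]$ for its vector. This uses $n^2(18n+5)\le N/2$ planes.

For every $(i,j)$ and $(a,s)$, put $s'=s+A_{ij}a-b_i\mathbf 1\{j=0\}$. If $|s'|\le3n$, include in $\mathcal B$ the two tensors
$$u[i,j,1;a]\otimes u[i,j,2;s]\otimes u[i,j,3;(a,s)]\quad\text{in the black channel }(i,j),$$
$$\bar u[i+1,j,1;a]\otimes\bar u[i,j+1,2;s']\otimes\bar u[i,j,3;(a,s)]\quad\text{in the white channel }(i,j).$$

For part 1, let $\xi$ be a binary solution. Define $s_{i0}=0$ and $s_{i,j+1}=s_{ij}+A_{ij}\xi_j-b_i\mathbf 1\{j=0\}$. These sums have absolute value at most $2n+1$, and return to zero after $n$ steps. Give the three edges indexed by $(i,j)$ the values $\xi_j$, $s_{ij}$ and $(\xi_j,s_{ij})$. Choose a plane permutation $g$ sending each $u_e$ to the vector of $e$ with its value. Every channel of $gx_\theta$ is then a multiple of an element of $\mathcal B$.

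For part 2, balance says that each plane has the same total exponent in black tensors as in white tensors. The plane $[i,j,3;(a,s)]$ occurs only in the two displayed tensors, so they have a common exponent $\nu_{ij}(a,s)$. Put
$$M_{ij}=\sum_{a,s}\nu_{ij}(a,s),\qquad\xi_{ij}=\sum_{a,s}a\,\nu_{ij}(a,s),\qquad s_{ij}=\sum_{a,s}s\,\nu_{ij}(a,s).$$
Balance on the planes of edge $(i+1,j,1)$ gives $M_{i+1,j}=M_{ij}$ and $\xi_{i+1,j}=\xi_{ij}$. Balance on those of edge $(i,j+1,2)$ gives $M_{i,j+1}=M_{ij}$ and
$$s_{i,j+1}=s_{ij}+A_{ij}\xi_{ij}-b_iM_{ij}\mathbf 1\{j=0\}.$$
Thus $M_{ij}=M$ everywhere, and $\xi_j:=\xi_{ij}$ does not depend on $i$. Summing the last display over $j\in\mathbb Z_n$ gives $A\xi=Mb$. Finally, $|\xi_j|\le\|\nu\|_1$. ∎

We now prove the theorem. Let $(P,Q)$ be the informative pair.

**Step 1: The test polynomial.** The ratio $P(x_\theta)/Q(x_\theta)$ is a nonconstant rational function of $e^{\mathrm i\theta}$ of degree at most $2D$. It cannot have period $2\pi/k$ for an integer $k>2D$. The product of the first $L+2$ primes exceeds $2D$, so for one of these primes $q\le(L+2)^2$ it does not have period $2\pi/q$.

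Let $\sigma:V\to V$ multiply channel $v_*$ by $\zeta=e^{2\pi\mathrm i/q}$. This map commutes with $G$. Define
$$Z(x)=P(x)Q(\sigma x)-P(\sigma x)Q(x).$$
Then $Z(x_{\theta_1})\ne0$ for some $\theta_1$.

For each plane permutation $g$, the analytic function $h\mapsto Z(hgx_{\theta_1})$ on the connected group $G$ is nonzero at $h=g^{-1}$. Hence it is nonzero almost everywhere. Fix one $h$ that works for all plane permutations, and replace $P,Q$ by $P\circ h,Q\circ h$. Equation (1) and the degrees are unchanged. The size grows by $\mathrm{poly}(n)$, and now
$$Z(gx_{\theta_1})\ne0\quad\text{for every plane permutation }g.\tag{4}$$

**Step 2: Lattices with a short vector.** Apply Lemmas 7 and 8 to the input $(H,r)$. If $\lambda_1\le r$, their first parts and (4) show that $Z$ is not identically zero on one of the subspaces $W$.

**Step 3: Lattices without a short vector.** Suppose $\lambda_1>8LDr$. We show that $Z$ vanishes on every $W$. Restrict all polynomials to $W$, which is preserved by $\mathbb T$ and $\sigma$. If $Q=0$ there, we are done.

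Otherwise write $P=\sum_\chi P_\chi$ and $Q=\sum_\chi Q_\chi$, grouping monomials by their character under $\mathbb T$. Comparing characters in (1) gives $PQ_\chi=P_\chi Q$. Choose $\chi$ with $Q_\chi\ne0$, so that $P/Q=P_\chi/Q_\chi$.

Assign to a monomial $\prod_tz_t^{k_t}\bar z_t^{k_t'}$ the vector $k-k'$. For any two monomials occurring in $P_\chi$ or $Q_\chi$, the difference $\nu$ of these vectors is balanced, and $\|\nu\|_1\le2D$. The map $\sigma$ multiplies the ratio of the two monomials by $\zeta^M$, with $M$ as in Lemma 8. By the second parts of Lemmas 7 and 8, $q\mid M$. So $\sigma$ multiplies all these monomials by the same scalar. Hence $P/Q$ is unchanged by $\sigma$, and $Z=0$ on $W$.

**Step 4: Passing to Boolean circuits.** It remains to decide whether $Z$ vanishes on a given $W$. This is the only use of GRH. We need the following result, in which the *weight* of a polynomial is the sum of the absolute values of its coefficients and $\pi(y)$ counts the primes up to $y$.

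> **Theorem** (Bürgisser, 2000, Theorem 4.1). Assume GR​H. Suppose that a system of integer polynomial equations in $k$ unknowns, of degree at most $\delta\ge k$ and weight at most $\omega$, has a complex solution. Then it has a solution in $\mathbb F_p$ for at least $\pi(y)/\delta^{O(k)}-\sqrt y\log(\omega y)$ primes $p\le y$.

In the variables $z_t,\bar z_t$, the polynomial $Z$ has an arithmetic circuit of size $s=O(S)+\mathrm{poly}(n)$, and we may take $s\ge n$. Treat its constants as unknowns. Each coefficient of $Z$ is an integer polynomial in them, of degree at most $2^s$ and weight at most $2^{2^s}$.

Require that every zero coefficient of $Z$ remain zero. At most $2^LLq$ subspaces arise from inputs of length $L$. For each one on which $Z\ne0$, select a nonzero coefficient of the restriction. With one more unknown, require that the product of the selected coefficients have an inverse.

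This system has a complex solution, $O(s)$ unknowns, degree $2^{O(s)}$ and weight $2^{2^{O(s)}}$. For a sufficiently large $y=2^{O(s^2)}$, the quoted theorem gives more than $2^{s+2}$ suitable primes. So there is a solution modulo a prime $p$ with $2^{s+2}<p\le y$.

Hardwire $q$, $p$ and this solution. The resulting polynomial over $\mathbb F_p$ has zero restriction to exactly the same subspaces in our list as $Z$. Its degree is at most $2^s<p/4$. By the Schwartz–Zippel lemma, a nonzero restriction is nonzero at a random point with probability at least $3/4$.

Evaluate each restriction at $L$ independent points, and accept if any value is nonzero. The error probability on each promised input is at most $4^{-L}$. So one choice of the points works for all inputs of length $L$. Hardwiring it gives a Boolean circuit of size $\mathrm{poly}(S,n)$. ∎

### A.3 Proof of Lemma 5

We use the following case of Ax's theorem.

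> **Theorem** (Ax, 1971, Theorem 3). Let $h_1,\dots,h_m$ be complex-valued analytic functions on a ball in $\mathbb R^d$, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(h_1,\dots,h_m,e^{h_1},\dots,e^{h_m})$ has transcendence degree at least $m+\operatorname{rank}(\partial h_i/\partial x_j)$ over $\mathbb C$.

Suppose that there is no informative pair with the stated bounds. We show that $F(x_\theta)$ is constant. Call an analytic function on a ball *locally invariant* if it is annihilated by the vector fields of the Lie algebra $\mathfrak{so}(N)$.

**Claim.** *Consider a network without ReLU gates, of size at most $S$ and depth at most $\Delta$, defined on a ball $U$ centred at $x_*=x_{\theta_0}$. If its output is locally invariant, then it is constant along $x_\theta$ for $\theta$ near $\theta_0$.*

**Step 1: The induction.** List the arguments of the exponential gates in topological order. Subtract their values at $x_*$, and call the results $h_1,\dots,h_m$. Let $\Lambda_j$ be the additive group generated by $h_1,\dots,h_j$, with $\Lambda_0=\{0\}$.

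Say that the elements of $\Lambda_{j+1}$ have *level* $j$, and that the output has level $m$. We prove by induction that every locally invariant $f$ of level $j$ is constant along the curve near $x_*$.

Treat the exponentials as inputs, and keep a numerator and a denominator for each node. This gives
$$f(x)=\frac{P(x,e^{h_1(x)},\dots,e^{h_j(x)})}{Q(x,e^{h_1(x)},\dots,e^{h_j(x)})},\tag{5}$$
with a denominator that does not vanish on $U$. Each gate multiplies the largest degree by at most $S$, and $f$ needs at most one extra affine gate. So $P,Q$ have degree at most $S^{\Delta+1}$ and an arithmetic circuit of size $O(S)$.

The locally invariant elements of $\Lambda_j$ form a subgroup with torsion-free quotient. Hence $\Lambda_j$ has a basis consisting of two tuples $a$ and $b$, where the entries of $a$ are locally invariant and no nonzero integer combination of the entries of $b$ is. By the induction hypothesis,
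$$a(x_\theta)=0\quad\text{for }\theta\text{ near }\theta_0.\tag{6}$$
Each $e^{h_i}$ in (5) is a Laurent monomial in $e^a$ and $e^b$. Substituting these monomials, write
$$f=\widetilde P(x,e^a,e^b)/\widetilde Q(x,e^a,e^b).$$

**Step 2: A small rotation gives independent exponents.** Choose a smaller ball $U'$ centred at $x_*$. Choose also a neighbourhood $\mathcal N$ of the identity, the exponential image of a small ball, with $\mathcal NU'\subset U$. Locally invariant functions satisfy $h(gx)=h(x)$ for $g\in\mathcal N$ and $x\in U'$.

For almost every $g\in\mathcal N$, the entries of $a$, $b$ and $b\circ g$ are linearly independent over $\mathbb Q$ modulo constants on $U'$. To see this, note first that $a,b$ are independent modulo constants, since they form a basis of $\Lambda_j$ and vanish at $x_*$. Any relation therefore says that $\beta\circ g-h$ is constant, for some $h\in\Lambda_j$ and some nonzero integer combination $\beta$ of the entries of $b$.

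There are countably many pairs $(\beta,h)$. For each, the relation is an analytic condition on $g$, so it holds on a null set or on all of $\mathcal N$. In the second case, $\beta\circ g-\beta$ is constant for every $g\in\mathcal N$. Differentiating shows that each vector field of $\mathfrak{so}(N)$ sends $\beta$ to a constant. All commutators then annihilate $\beta$. Commutators span $\mathfrak{so}(N)$, so $\beta$ is locally invariant, a contradiction.

**Step 3: Algebraic independence.** Fix such a $g$, and let $k$ be the total number of entries of $a,b,b\circ g$. All these entries belong to $\mathbb C(x,e^a,e^b,e^{b\circ g})$. This follows from the network structure and from $a\circ g=a$.

Adjoin $d$ functions $\mu_ix_i$, choosing the constants $\mu_i$ to preserve linear independence modulo constants. Each choice must avoid only a countable set. The Jacobian now has rank $d$, so Ax's theorem gives transcendence degree at least $k+2d$.

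The field in that theorem is generated by the $d$ coordinates, the $d$ functions $e^{\mu_ix_i}$, and the $k$ other exponentials. These generators are thus algebraically independent.

Consequently, the equality $f(x)=f(gx)$ gives the identity
$$\widetilde P(x,A,B)\,\widetilde Q(gx,A,B')=\widetilde P(gx,A,B')\,\widetilde Q(x,A,B)\tag{7}$$
in independent tuples of variables $x,A,B,B'$. It holds for almost every $g\in\mathcal N$. Since it is analytic in $g$ and $G$ is connected, it holds for all $g\in G$.

**Step 4: Replacing the exponentials by constants.** Put $P_0(x)=P(x,\mathbf 1)$ and $Q_0(x)=Q(x,\mathbf 1)$. These satisfy the required size and degree bounds, and $Q_0(x_*)\ne0$. Setting $A,B,B'$ to $\mathbf 1$ in (7) gives (1) for this pair.

Next, in (7) take $g$ to be the identity, $x=x_\theta$, $A=\mathbf 1$, $B=e^{b(x_\theta)}$ and $B'=\mathbf 1$. By (6),
$$f(x_\theta)=P_0(x_\theta)/Q_0(x_\theta)\quad\text{for }\theta\text{ near }\theta_0.$$
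The pair $(P_0,Q_0)$ is not informative, so this function is constant near $\theta_0$. This completes the induction and proves the claim.

**Step 5: ReLU gates.** For each choice $\alpha$ of a sign for every ReLU gate of $F$, let $K_\alpha$ be the closed set of inputs at which all ReLU arguments weakly have those signs. Let $F_\alpha$ be the network in which each ReLU is replaced accordingly by the identity or by zero. Its nodes agree with those of $F$ on $K_\alpha$. In particular, it is defined and analytic near every point of $K_\alpha$.

The finitely many closed sets $K_\alpha$ cover $V$, so the closures of their interiors also cover $V$. Let $\Theta_\alpha$ be the compact set of angles $\theta$ for which $x_\theta$ lies in the closure of the interior of $K_\alpha$.

Fix $\theta_0\in\Theta_\alpha$, and a ball $U$ around $x_{\theta_0}$ on which $F_\alpha$ is defined. The function $F_\alpha$ equals the invariant function $F$ on a nonempty open subset of $U$. By analyticity, it is locally invariant on all of $U$. The claim shows that $F_\alpha(x_\theta)$ is constant near $\theta_0$.

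Thus $F(x_\theta)$ is locally constant on each compact set $\Theta_\alpha$, and takes finitely many values there. It therefore takes finitely many values on the whole circle. Being continuous, it is constant, contrary to the hypothesis of the lemma. ∎
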